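\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\mB}{\boldsymbol{B}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\hf}{\tfrac12}
\renewcommand{\Re}{\operatorname{Re}}

\title{Location and Separation of the Eigenvalues of Discrete Periodic Time-Frequency Limiting Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The periodic discrete prolate spheroidal sequences are the eigenvectors of the operator that limits a vector of length $M$ to $N$ consecutive samples and $L$ consecutive discrete Fourier transform (DFT) frequencies. Zhu, Karnik, Davenport, Romberg, and Wakin bounded the number of its eigenvalues between $\eps$ and $1-\eps$. We resolve the eigenvalues individually. For all $M,N,L$, an explicit function recovers the index of each eigenvalue in $(0,1)$ with error $O(\log(2d)/d)$, where $d$ is its position among these eigenvalues counted from the nearer end. When $\Lambda=\frac M\pi\sin\frac{\pi N}M\sin\frac{\pi L}M$ exceeds an absolute constant, we also show that consecutive values of $\log\frac{1-\lambda}{\lambda}$ differ by more than $\pi^2/\log(8e^\gamma\Lambda)$, where $\gamma$ is Euler's constant. Both $\pi^2$ and $8e^\gamma$ are best possible. The results apply equally to the singular values of contiguous submatrices of the DFT matrix.
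\end{abstract}

\section{Introduction}
How well a bandlimited signal can be concentrated in time is decided by the spectrum of a time-frequency limiting operator. Landau, Pollak, and Slepian identified the eigenvectors as the {\em prolate spheroidal wave functions} (PSWFs) in continuous time and the {\em discrete prolate spheroidal sequences} (DPSSs) in discrete time~\cite{SP,LP,SlepianV}. When frequency is also discrete, they are the {\em periodic discrete prolate spheroidal sequences} (PDPSSs) of Jain and Ranganath~\cite{JR} and Gr\"unbaum~\cite{Grunbaum}. The PDPSS eigenvalues govern algorithms for Fourier extension~\cite{MH}, the compression of DFT blocks~\cite{EMT}, and the entanglement of free fermions on a ring~\cite{EP}.

Much is known about the PSWF and DPSS eigenvalues. Slepian derived asymptotic formulas for both by formal WKB arguments~\cite{Slepian65,SlepianV}. Ivanov and Abanov refined the DPSS formula, conditionally on a conjectured determinant expansion~\cite{IA}. Landau and Widom proved the asymptotic width of the transition band~\cite{LW}, and Karnik, Romberg, and Davenport gave nonasymptotic bounds with the same leading constant~\cite{KRD}. See~\cite{BK,Kulikov,KDL,Azimifard} for further PSWF estimates and~\cite{GHM} for multiband DPSSs.

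Less is known for the PDPSSs. Xu and Chamzas described the eigenvalues $0$ and $1$~\cite{XC}. Improving on~\cite{EMT}, Zhu, Karnik, Davenport, Romberg, and Wakin~\cite{Zhu} confined the transition to a window of $O(\log N\log\frac1\eps)$ indices when $M/N$ is bounded away from $1$. The smallest eigenvalue was studied by Barnett~\cite{Barnett} and by Shah and Urschel~\cite{SU}. For the individual eigenvalues in the transition band, Eisler and Peschel~\cite[Sec.~5.1]{EP} proposed a modification of Slepian's formula and tested it numerically. They noted that Slepian's method is unavailable here, because there is no commuting differential operator.

In this paper we sharpen the theorem of~\cite{Zhu} in two ways. Theorem~\ref{thm:loc} replaces the window of indices by a formula whose error tends to zero away from the two ends of the spectrum, uniformly in all parameters. In particular, it proves the formula of Eisler and Peschel. Theorem~\ref{thm:gap} gives a sharp lower bound on every gap in the spectrum when the time-bandwidth product is large, and so bounds the number of eigenvalues in any interval, however short. We know of no earlier gap bound with sharp constants, even for the DPSSs. The absolute constants in these two theorems are not computed, so we also record a fully explicit bound on the transition width (Proposition~\ref{prop:explicit}).

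\section{Main Results}
\subsection{Time and Band-limiting Operators}
Let $1\le N,L<M$. On $\mathbb C^M$, let $\mathcal T$ keep the first $N$ entries of a vector and let $\mathcal B$ keep $L$ cyclically consecutive DFT coefficients. With $W=\frac L{2M}$, the nonzero eigenvalues of $\mathcal T\mathcal B\mathcal T$ are those of the matrix
\[
[\mB_{M,W}]_N[m,n]=\frac{\sin(2\pi W(m-n))}{M\sin(\pi(m-n)/M)},\qquad 0\le m,n<N.
\]
In~\cite{Zhu}, $L=2K+1$ is odd. We allow either parity.

Up to conjugation by a diagonal unitary matrix, $[\mB_{M,W}]_N$ is the Gram matrix of an $L\times N$ contiguous block of the unitary DFT matrix. All contiguous blocks have full rank, so the eigenvalues $1$ and $0$ have multiplicities $\max(N+L-M,0)$ and $\max(N-L,0)$. The remaining eigenvalues do not change if $(N,L)$ is replaced by $(L,N)$, by transposition, or by $(M-N,M-L)$, by the CS decomposition. Without loss of generality, we therefore assume throughout that
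\begin{equation}\label{eq:norm}
N\le L\le M-N.
\end{equation}
The eigenvalues $\lambda_0\ge\dots\ge\lambda_{N-1}$ then lie in $(0,1)$. Put
\[
\alpha=\frac{\pi N}M,\quad \beta=\frac{\pi L}M,\quad
\Lambda=\frac M\pi\sin\alpha\sin\beta,\quad
t_k=\log\frac{1-\lambda_k}{\lambda_k},\quad d_k=\min(k+1,N-k).
\]
The effective time-bandwidth product $\Lambda$ is unchanged by the two replacements above, and it lies between $\frac2\pi N\sin\beta$ and $N\sin\beta$.

\subsection{Eigenvalue Concentration}
Theorem 1 of~\cite{Zhu} states that the eigenvalues fall from $1-\eps$ to $\eps$ within about $R$ indices of $2NW$, and that at most $2R$ of them lie in $(\eps,1-\eps)$. Here $R$ is $(\frac4{\pi^2}\log(8N)+6)\log\frac{16}\eps$ plus a nonnegative term depending on $M/N$ and $\eps$.

To state our refinement, extend $\arccos$ to the real line by the constants $\pi$ and $0$. For $-(1+\cos\beta)<\frac{E}{1-\cos\alpha}<1-\cos\beta$, define
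\begin{gather*}
P_E(u)=\arccos\Big(\cos\beta+\frac E{u-\cos\alpha}\Big),\\
A(E)=\frac M{\pi^2}\int_0^\alpha P_E(\cos x)\,dx,\qquad
T(E)=\frac M\pi\int_0^\infty\big[P_E(\cosh y)-P_E(-\cosh y)\big]dy.
\end{gather*}
Both $A$ and $T$ are strictly decreasing, and $A$ falls from $N$ to $0$. Let $\Phi=A\circ T^{-1}$, extended continuously to $\mathbb R$ by the constants $0$ and $N$. Finally, let
\[
\Psi(t)=\Phi(t)+G\Big(\frac t{2\pi}\Big),\qquad
G(b)=\frac2\pi\Big(b\log|b|-b-\arg\Gamma(\hf+ib)\Big),
\]
where the argument is continuous and vanishes at $b=0$.

\begin{thm}[Location of the eigenvalues]\label{thm:loc}
There are absolute constants $C,\Lambda_0,\kappa_0>0$ such that the following hold for all $M,N,L$ satisfying \eqref{eq:norm}.

(i) For every $0\le k<N$,
\begin{equation}\label{eq:main}
\big|\Psi(t_k)-k-\hf\big|\le\frac C{d_k}\log\Big(2+\min\Big\{d_k,\frac\Lambda{1+|t_k|}\Big\}\Big).
\end{equation}

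(ii) For $\eps\in(0,1)$, let $n=\#\{k:\lambda_k>\eps\}$ and $D=1+\min(n,N-n)$. Then
\[
\Big|n-\Psi\Big(\log\frac{1-\eps}\eps\Big)\Big|\le\frac12+\frac{C\log(2D)}D.
\]

(iii) If $\Lambda\ge\Lambda_0$ and $|t_k|\le\kappa_0\Lambda$, then $\Psi$ is strictly increasing, $|t_k-\Psi^{-1}(k+\hf)|\le C/\Lambda$, and
\begin{equation}\label{eq:EP}
\Big|\,2NW+\frac{t_k}{\pi^2}\log(2\Lambda)-\frac2\pi\arg\Gamma\Big(\frac12+\frac{it_k}{2\pi}\Big)-k-\frac12\Big|\le C\,\frac{t_k^2+\log\Lambda}\Lambda .
\end{equation}
\end{thm}

Thus, for large $D$, the number of eigenvalues above $\eps$ is exactly the integer nearest to $\Psi(\log\frac{1-\eps}\eps)$, unless that value is nearly a half-integer. Part (iii) determines both $\lambda_k$ and $1-\lambda_k$ with relative error $O(1/\Lambda)$. Formula \eqref{eq:EP} is the one proposed in~\cite[Eqs.~(30), (32)]{EP}.

A bound on the width of the transition band does not prevent eigenvalues from bunching inside it. The next theorem rules this out.

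\begin{thm}[Separation of the eigenvalues]\label{thm:gap}
There is an absolute constant $\Lambda_0$ such that, if \eqref{eq:norm} holds and $\Lambda\ge\Lambda_0$, then
\begin{equation}\label{eq:gap}
t_{k+1}-t_k>\frac{\pi^2}{\log(8e^\gamma\Lambda)}\qquad\text{for all }0\le k\le N-2,
\end{equation}
where $\gamma$ is Euler's constant. The constants are sharp: the smallest gap equals $\pi^2/\big(\log(8e^\gamma\Lambda)+O(\log^{-2}\Lambda)\big)$. Consequently, any interval $(x,y)$ with $0<x<y<1$ contains at most $\lceil\pi^{-2}\log(8e^\gamma\Lambda)\log\frac{y(1-x)}{x(1-y)}\rceil$ eigenvalues. In particular, for $\eps\in(0,\hf)$,
\begin{equation}\label{eq:width}
\#\{k:\eps<\lambda_k<1-\eps\}\le\Big\lceil\frac2{\pi^2}\log(8e^\gamma\Lambda)\log\frac{1-\eps}\eps\Big\rceil .
\end{equation}
\end{thm}

The following simpler bound holds for all sizes and is less than a quarter of $2R$. It is the periodic counterpart of a bound in~\cite{KRD} and, like that bound, rests on an estimate of Beckermann and Townsend~\cite{BT}.

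\begin{prop}\label{prop:explicit}
Under \eqref{eq:norm}, for every $\eps\in(0,\hf)$,
\[
\#\{k:\eps<\lambda_k<1-\eps\}\le\Big\lceil\frac2{\pi^2}\log(4N)\log\frac{4(1-\eps)}\eps\Big\rceil .
\]
\end{prop}

These results carry over to DFT submatrices, and the gap bound carries over to the DPSSs.

\begin{cor}\label{cor}
(i) Let $s_0\ge\dots\ge s_{N-1}$ be the singular values of any $L\times N$ contiguous submatrix of the unitary $M\times M$ DFT matrix, with \eqref{eq:norm}. Then Theorems~\ref{thm:loc} and~\ref{thm:gap} and Proposition~\ref{prop:explicit} hold with $\lambda_k=s_k^2$.

(ii) Let $W\in(0,\hf)$ and $\Lambda=N\sin(2\pi W)>\Lambda_0$. The eigenvalues of the $N\times N$ matrix with entries $\frac{\sin(2\pi W(m-n))}{\pi(m-n)}$ satisfy \eqref{eq:gap} with $\ge$ in place of $>$, and they satisfy \eqref{eq:width}.
\end{cor}

In (ii) we have $8e^\gamma\Lambda<90NW$. In its range, \eqref{eq:width} therefore improves the DPSS bound $\frac2{\pi^2}\log(100NW+25)\log\frac5{\eps(1-\eps)}+7$ of~\cite{KRD}.

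\section{Proof of the Main Results}
We use Gr\"unbaum's commuting tridiagonal matrix~\cite{Grunbaum}, whose eigenvalues we call $E_k$. We first show that $\Psi(T(E_k))\approx k+\hf$, by deforming this matrix into solvable ones. We then show that $t_k\approx T(E_k)$, by following the eigenfunctions along two vertical lines in the complex plane. The plan of passing through a commuting operator is Slepian's~\cite{Slepian65,SlepianV}. Adiabatic invariance, hypervirial identities~\cite{Hirschfelder}, and discrete WKB solutions~\cite{Braun} are classical ideas, and we prove the uniform versions that we need. Gamma-function phases like $G$ are familiar from singular Bohr--Sommerfeld rules~\cite{CP,LeFloch}.

The constants in $O(\cdot)$, $\lesssim$, and $\asymp$ are absolute, and ``large'' means larger than a suitable absolute constant. Replacing $L$ by $M-L$ preserves \eqref{eq:norm} and $\Lambda$. It sends $k,t,E,\Psi(t)$ to $N-1-k,\,-t,\,-E,\,N-\Psi(-t)$. We call this {\em reflection}, and use it to reduce to $E\ge0$. For such $E$ we write
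\begin{equation}\label{eq:par}
c=\cos\beta,\quad \eta=\frac E{1-\cos\alpha},\quad \delta=1-\frac\eta{1-c},\quad
\mu=\frac\eta{1-c}+\frac\eta{1+c}=\frac{2\eta}{\sin^2\beta}.
\end{equation}

\subsection{Supporting Results}
Let $\psi=\Gamma'/\Gamma$.

\begin{lem}\label{lem:profile}
We have $A(0)=2NW$ and $T(0)=0$, and there is an absolute $\kappa>0$ such that the following hold.

(a) For $|t|\ge\kappa\Lambda$, $\Phi'(t)=O(1)$. For $0<|t|\le\kappa\Lambda$, $\Phi'(t)=\pi^{-2}\log(4\pi\Lambda/|t|)+O(|t|/\Lambda)$ and
\begin{equation}\label{eq:Psi'}
\Psi'(t)=\pi^{-2}\big[\log(2\Lambda)-\Re\psi(\hf+\tfrac{it}{2\pi})\big]+O(|t|/\Lambda).
\end{equation}

(b) For $E\ge0$, $-dT/d\sqrt{1+\mu}\gtrsim\Lambda\log(2+\mu)$. If $\mu\ge1$, then $\Phi'(T(E))\lesssim1/\log(2+\mu)$.

(c) $G(b)=O(1/(1+|b|))$, and $G'(b)>0$ for large $|b|$. For large $\Lambda$ we have $0<\Psi'(t)\lesssim\log(2+\frac\Lambda{1+|t|})$ almost everywhere, and the two sides are comparable for $|t|\le\kappa\Lambda$.
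\end{lem}

\begin{proof}
Let $E\ge0$, $u_1=\cos\alpha+\frac E{1-c}$, and $u_2=\cos\alpha-\frac E{1+c}$. Before the truncation of $\arccos$,
\begin{equation}\label{eq:factor}
1-\cos P_E=(1-c)\frac{u-u_1}{u-\cos\alpha},\qquad 1+\cos P_E=(1+c)\frac{u-u_2}{u-\cos\alpha}.
\end{equation}
Here $1-u_1=(1-\cos\alpha)\delta$, $u_1-u_2=(1-\cos\alpha)\mu$, and $1\le\delta+\mu\asymp1+\mu$. Since $\alpha+\beta\le\pi$, we have $(1-\cos\alpha)(1-c)\le(1+\cos\alpha)(1+c)$, and hence
\begin{equation}\label{eq:u2}
1+u_2\ge(1+\cos\alpha)\delta>0.
\end{equation}
Differentiation shows that $-\pi A'(E)$ and $-T'(E)$ are the integrals of $\frac M{\pi\sin\beta}|(1-u^2)(u-u_1)(u-u_2)|^{-1/2}$ over $(u_1,1)$ and over $|u|>1$, respectively. These are complete elliptic integrals. With $\mathsf K(m)=\int_0^{\pi/2}(1-m\sin^2\theta)^{-1/2}d\theta$, they give
\[
\Phi'=\frac{\mathsf K(1-m)}{\pi\mathsf K(m)},\qquad
-\frac{dT}{d\mu}=\frac{\Lambda\,\mathsf K(m)}{\sqrt{(1+\cos\alpha)(1+u_1)(\delta+\mu)}},\qquad
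m=\frac{2\mu}{(\delta+\mu)(1+u_1)} .
\]
We have $m\asymp\min(\mu,1)$ and $1-m=\frac{\delta(1+u_2)}{(\delta+\mu)(1+u_1)}\lesssim\frac1{1+\mu}$, so $\mathsf K(m)\gtrsim\log(2+\mu)$. This proves (b).

For small $\mu$, the same formulas give $m=\frac{4|T|}{\pi\Lambda}(1+O(\mu))$. Part (a) follows from $\pi\mathsf K(1-m)/\mathsf K(m)=\log(16/m)+O(m)$ and $G'(b)=\frac2\pi(\log|b|-\Re\psi(\hf+ib))$. Stirling's formula gives $G(b)=O(1/|b|)$ and $G'(b)\sim1/(12\pi b^2)$ as $|b|\to\infty$, and $\Re\psi(\hf+ib)=\log(1+|b|)+O(1)$. With $\kappa$ small, (c) follows.
\end{proof}

Let $\omega=2\pi/M$. Call the points of $\mathbb Z+\frac{N-1}2$ {\em nodes}, and let $\varsigma$ alternate between $1$ and $-1$ on them. Let $I$ and $J$ be the sets of nodes in $(-\frac N2,\frac N2)$ and $(\frac N2,M-\frac N2)$. Let $\calP_L$ be the space of real-valued combinations of $e^{i\omega\ell x}$, $\ell=-\frac{L-1}2,\dots,\frac{L-1}2$. We view its elements both as entire functions and as vectors on $I\cup J$. Its orthogonal complement is $\varsigma\calP_{M-L}$, and $[\mB_{M,W}]_N$ is the compression to $I$ of the orthogonal projection $\Pi$ onto $\calP_L$. Define
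\[
a(x)=\cos\omega x-\cos\alpha,\qquad
\calH_\beta f(x)=\hf\big[a(x+\hf)f(x+1)+a(x-\hf)f(x-1)\big]-c\,a(x)f(x).
\]
Since $a$ vanishes at $\pm\frac N2$ and $M-\frac N2$, this operator acts on $I\cup J$ as a symmetric matrix with one block on $I$ and one on $J$. The block on $I$ is tridiagonal with positive off-diagonal entries. Let $E_0>\dots>E_{N-1}$ be its eigenvalues.

\begin{lem}\label{lem:comm}
For each $k$ there are $f=f_k\in\calP_L$ and $g\in\calP_{M-L}$, with nonzero extreme Fourier coefficients, such that $\calH_\beta f=E_kf$ and $\calH_{\pi-\beta}g=-E_kg$ on $\mathbb C$, and
\begin{equation}\label{eq:fg}
\varsigma g=f\ \text{ on }I,\qquad \varsigma g=-e^{-t_k}f\ \text{ on }J.
\end{equation}
The restriction of $f$ to $I$ is an eigenvector of $[\mB_{M,W}]_N$ for $\lambda_k$.
\end{lem}

\begin{proof}
The coefficient of $e^{i\omega(\ell\pm1)x}$ in $\calH_\beta e^{i\omega\ell x}$ is $\hf(\cos\omega(\ell\pm\hf)-c)$. So $\calH_\beta$ preserves $\calP_L$, commutes with $\Pi$, and is an irreducible tridiagonal matrix in the Fourier basis. In particular, its eigenvectors in $\calP_L$ have nonzero extreme coefficients.

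An eigenvector $v$ for $E_k$, supported on $I$, is thus an eigenvector of $[\mB_{M,W}]_N$, say for $\lambda$. Put $f=\Pi v/\lambda$ and $\varsigma g=(v-\Pi v)/(1-\lambda)$. Since $\varsigma\calH_\beta\varsigma=-\calH_{\pi-\beta}$, the two eigenvalue equations hold at the nodes, and hence identically. Also \eqref{eq:fg} holds with $\lambda/(1-\lambda)$ in place of $e^{-t_k}$. It remains to show that $\lambda=\lambda_k$.

Let $q=1$ on $I$ and $q=-\lambda/(1-\lambda)$ on $J$. Then $qf=\varsigma g$ is orthogonal to $\calP_L$. By Sturm's oscillation theorem, $v$ has $k$ sign changes, so $f$ has distinct zeros $x_1,\dots,x_k$ in $(-\frac N2,\frac N2)$. The functions $r_n=f\cot(\omega(x-x_n)/2)$ lie in $\calP_L$. By the addition formulas, both $r_nr_{n'}$ for $n\ne n'$ and $a(f^2+r_n^2)-a(x_n)r_n^2$ lie in $f\cdot\calP_L$. Therefore
\[
\sum qr_nr_{n'}=0,\qquad a(x_n)\sum qr_n^2=\sum qa\,(f^2+r_n^2)>0,
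\]
because $qa>0$ at every node. So the form $\sum qr^2$ is positive definite on a $k$-dimensional subspace of $\calP_L$, and at least $k$ eigenvalues exceed $\lambda$. The same argument applies to $g$, which has $N-1-k$ sign changes on $I$, and shows that at least $N-1-k$ eigenvalues lie below $\lambda$.
\end{proof}

We now embed the block on $I$ in a larger family. Let $h=2/N$ and $\sigma_j=-1+(j+\hf)h$, and write $U_j=U(\sigma_j)$ for any function $U$. Let $w$ be a smooth, even, concave function on $[-1,1]$, positive inside and zero at $\pm1$. For $c=\cos\beta\in[-1,1]$, let $\eta_0(w,c)>\dots>\eta_{N-1}(w,c)$ be the eigenvalues of
\[
(Hv)_j=\hf\big[w_{j+1/2}v_{j+1}+w_{j-1/2}v_{j-1}\big]-c\,w_jv_j,\qquad0\le j<N.
\]
Then $E_k=(1-\cos\alpha)\,\eta_k(w_\alpha,c)$, where
\[
w_\alpha(\sigma)=1-\frac{\sin^2(\alpha\sigma/2)}{\sin^2(\alpha/2)},\qquad w_0(\sigma)=1-\sigma^2 .
\]
In this family $\alpha\in[0,\frac\pi2]$ and $\beta$ are free real parameters. We take $\Lambda=N\frac{\sin\alpha}\alpha\sin\beta$, and $\delta,\mu$ as in \eqref{eq:par}.

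Strict concavity of $w=w_\alpha$ gives, for $v\ne0$,
\begin{equation}\label{eq:form}
v^{\mathrm T}Hv<(1-c)\sum w_jv_j^2-\hf\sum w_{j+1/2}(v_{j+1}-v_j)^2 .
\end{equation}
For $w_0$, the last sum is $h^2\sum(j+1)(N-1-j)(v_{j+1}-v_j)^2$. This form is diagonalized by the discrete Chebyshev polynomials and has eigenvalues $h^2k(k+1)$. Since $\eta_k(w,-c)=-\eta_{N-1-k}(w,c)$, we get
\begin{equation}\label{eq:hahn}
\eta_k(w_0,-1)=\hf h^2\big[(N-k-\hf)^2+\tfrac14\big].
\end{equation}
Since $w_\alpha\asymp w_0$, \eqref{eq:form} shows that $1-c-\eta_k$ is positive and $\gtrsim k^2/N^2$. Likewise, $1+c+\eta_k$ is positive and $\gtrsim(N-1-k)^2/N^2$. Thus $E_k$ lies in the domain of $A$ and $T$, and for $\eta=\eta_k\ge0$,
\begin{equation}\label{eq:crude}
d_k-1\lesssim N\min\{\sqrt{1-c},\sqrt{1+c+\eta}\}\lesssim\Lambda\sqrt{1+\mu}.
\end{equation}

For general $w$, put
\[
A=\frac N\pi\int_0^1\arccos\Big(c+\frac\eta w\Big)d\sigma,\qquad
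Q=w^2-(cw+\eta)^2=\big((1-c)w-\eta\big)\big((1+c)w+\eta\big).
\]
For $w=w_\alpha$ this agrees with $A(E)$. If $0<\eta<(1-c)w(0)$, let $\sigma_*$ be the zero of $Q$ in $(0,1)$. Along a path of triples $(w,c,\eta)$, with a dot for the derivative,
\begin{equation}\label{eq:Adot}
\dot A=-\frac N\pi\int_0^{\sigma_*}\frac F{\sqrt Q}\,d\sigma,\qquad\text{where}\quad F=\dot c\,w+\dot\eta-\eta\phi,\quad\phi=\frac{\dot w}w .
\end{equation}

\begin{lem}\label{lem:virial}
Let $\|w\|_{C^3}=O(1)$, let $v$ be a unit eigenvector for $\eta=\eta_k(w,c)$, and write $\langle U\rangle=\sum U_jv_j^2$. For every $\chi\in C^3[-1,1]$,
\begin{equation}\label{eq:virial}
\langle Q\chi'+\hf Q'\chi\rangle=O(h^2\|\chi\|_{C^3}).
\end{equation}
Along a path on which $\eta=\eta_k(w,c)$,
\begin{equation}\label{eq:HF}
\langle F\rangle=O(h^2\|\phi''\|_\infty).
\end{equation}
\end{lem}

\begin{proof}
Let $V=cw+\eta$ and $y_{j+1/2}=w_{j+1/2}v_jv_{j+1}$, so that $\sum|y_{j+1/2}|=O(1)$. The eigenvalue equation gives
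\[
y_{j+1/2}+y_{j-1/2}=2V_jv_j^2,\qquad
w_{j+1/2}^2v_{j+1}^2-w_{j-1/2}^2v_{j-1}^2=2V_j(y_{j+1/2}-y_{j-1/2}).
\]
Extend $\chi$ beyond $\pm1$ by its Taylor polynomials. Multiply the second identity by $\chi_j$ and sum by parts. Up to $O(h^3\|\chi\|_{C^3})$, the left side is $-2h\langle w^2\chi'+ww'\chi\rangle$. By the trapezoidal rule and the first identity, the right side is, up to the same error,
\[
-h\sum y_{j+1/2}\big[(V\chi)'_j+(V\chi)'_{j+1}\big]=-2h\langle V(V\chi)'\rangle .
\]
This proves \eqref{eq:virial}. First-order perturbation theory gives $\dot\eta=\sum\phi_{j+1/2}y_{j+1/2}-c\langle\phi w\rangle-\dot c\langle w\rangle$. Replacing $\phi_{j+1/2}$ by $\hf(\phi_j+\phi_{j+1})$ turns the sum into $\langle\phi V\rangle$, which proves \eqref{eq:HF}.
\end{proof}

The last tool concerns general functions $a$ and $p$. Define
\begin{align*}
\calL f(x)&=a(x+\hf)f(x+1)+a(x-\hf)f(x-1)-2a(x)\cos p(x)f(x),\\
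\{f,g\}(x)&=a(x)\big[f(x+\hf)g(x-\hf)-f(x-\hf)g(x+\hf)\big].
\end{align*}
Let $S'=p$, $Y_\pm=(a\sin p)^{-1/2}e^{\pm iS}$, and $\nabla Z(x)=Z(x+\hf)-Z(x-\hf)$.

\begin{lem}\label{lem:wkb}
Suppose that $\rho$ is large and that, on the segment $[x-\frac32,x+\frac32]\subset\mathbb C$,
\begin{equation}\label{eq:slow}
p=O(1),\qquad(\log a)''=O(\rho^{-2}),\qquad(\log(1\pm\cos p))^{(n)}=O(\rho^{-n})\quad(n=1,2).
\end{equation}
Let $\calL f(x)=0$, $Z=\{f,Y_+\}$, and $Z^*=\{f,Y_-\}$. Then, for either choice $x'=x\pm\hf$,
\begin{equation}\label{eq:wkb}
f(x)=\frac{Z^*(x')Y_+(x)-Z(x')Y_-(x)}{2i+O(\rho^{-2})},\qquad
|\nabla Z(x)|\lesssim\frac{|Z(x')|+|Z^*(x')e^{2iS(x)}|}{\rho^2|\sin p(x)|}.
\end{equation}
\end{lem}

\begin{proof}
Since $(\log\frac{1-\cos p}{1+\cos p})'=2p'/\sin p$, we have $p^{(n)}=O(|\sin p|\rho^{-n})$ for $n=1,2$. Taylor's formula then gives $\{Y_+,Y_-\}=2i+O(\rho^{-2})$ and
\[
\frac{a(x\pm\hf)Y_+(x\pm1)}{a(x)Y_+(x)}=e^{\pm ip}\big(1+\tfrac i2p'\mp\hf p'\cot p+O(\rho^{-2})\big).
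\]
The first-order terms cancel in the sum over both signs, so $\calL Y_+=O(\rho^{-2})aY_+$. The first claim is Cramer's rule. The second follows from the first and $\nabla Z=Y_+\calL f-f\calL Y_+$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:loc}}
We begin with the eigenvalues of the tridiagonal matrix, first when $\mu$ is bounded below and then when $\mu$ is small.

\begin{lem}\label{lem:tail}
Fix $\mu_0\in(0,\hf]$ and let the constants depend on it. If $\eta=\eta_k(w_\alpha,c)>0$, $\mu\ge\mu_0$, and $N^2\eta$ is large, then $A=k+\hf+O(1/(N\sqrt\eta))$.
\end{lem}

\begin{proof}
We allow $c=-1$, where $\mu=\infty$. In the variable $z=\sin(\alpha\sigma/2)/\sin(\alpha/2)$,
\[
w=1-z^2,\qquad Q=2\eta(\delta-z^2)\Big(1+\frac{\delta-z^2}\mu\Big).
\]
On the disc $\calD=\{|z|^2\le\delta+\mu_0/2\}$, the last factor and $d\sigma/dz$ are analytic with modulus $\asymp1$. Let $\overline U$ denote the mean of $U$ for the measure $Q^{-1/2}d\sigma$ on $[0,\sigma_*]$. Comparison with $(\delta-z^2)^{-1/2}dz$ shows that this measure has mass $\asymp\eta^{-1/2}$ and that $\overline w\gtrsim1$.

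Let $U$ be $w$ or $\partial_\alpha w/w$. Both are even, and are analytic and bounded on $|z|^2\le\frac32$. We claim that
\begin{equation}\label{eq:avg}
\langle U\rangle=\overline U+O(h^2/\eta).
\end{equation}
The function $\chi=Q^{-1/2}\int_0^\sigma(U-\overline U)Q^{-1/2}d\sigma$ solves $Q\chi'+\hf Q'\chi=U-\overline U$. The integral vanishes at both zeros $z=\pm\sqrt\delta$ of $Q$, so $\chi$ is analytic on $\calD$. Since $U$ takes the value $\overline U$ on $[0,\sqrt\delta]$, we have $|U-\overline U|\lesssim\sqrt\delta+|z|$. Integrating along the imaginary axis and then along $\partial\calD$ gives $|\chi|\lesssim1/\eta$ on $\partial\calD$, and hence on $\calD$.

Cut $\chi$ off smoothly between $z^2=\delta+\mu_0/4$ and $z^2=\delta+\mu_0/3$. The result has $C^3$ norm $O(1/\eta)$. So \eqref{eq:virial} gives \eqref{eq:avg}, up to a constant times the mass of $v_j^2$ on $z^2\ge\delta+\mu_0/4$. To bound that mass, take a Lipschitz function $\vartheta$ equal to $1$ there and to $0$ on $z^2\le\delta+\mu_0/8$. By \eqref{eq:form} and the eigenvalue equation,
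\[
(1-c)\langle(z^2-\delta)\vartheta^2\rangle\le(\vartheta v)^{\mathrm T}(\eta-H)(\vartheta v)=\hf\sum y_{j+1/2}(\vartheta_{j+1}-\vartheta_j)^2=O(h^2).
\]
Since $1-c\ge\eta$, the mass is $O(h^2/\eta)$, and \eqref{eq:avg} follows.

Now follow the eigenvalue $\eta_k$ along two paths. First lower $c$ to $-1$ at unit speed. Then $\dot\eta=\langle w\rangle>\eta/(1-c)$ by \eqref{eq:form}. So both terms of $\mu$ in \eqref{eq:par} increase, and the hypotheses persist. By \eqref{eq:avg}, $\dot\eta\gtrsim1$ and $\overline F=\langle w\rangle-\overline w=O(h^2/\eta)$. Thus \eqref{eq:Adot} gives $|\dot A|\lesssim N^{-1}\eta^{-3/2}\dot\eta$, and $A$ changes by $O(1/(N\sqrt\eta))$.

Next lower $\alpha$ to $0$. By \eqref{eq:HF}, $\dot\eta=\eta\langle\phi\rangle+O(h^2)$, so $\eta$ changes by a bounded factor. By \eqref{eq:avg}, $\overline F=O(h^2)$, so again $A$ changes by $O(1/(N\sqrt\eta))$.

At the end, $Q=2\eta(\delta-\sigma^2)$, and integrating \eqref{eq:Adot} in $\eta$ gives $A=N-N\sqrt{\eta/2}$. The lemma now follows from \eqref{eq:hahn}.
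\end{proof}

\begin{lem}\label{lem:plunge}
There is an absolute $\mu_0\in(0,\hf]$ such that, if $E_k\ge0$, $\mu\le\mu_0$, and $\Lambda$ is large, then
\[
\Psi(T(E_k))=k+\hf+O\Big(\frac1\Lambda\log\Big(2+\frac\Lambda{1+|T(E_k)|}\Big)\Big).
\]
\end{lem}

\begin{proof}
Fix a smooth, even, concave function $\tilde w$ equal to $1-|\sigma|$ for $|\sigma|\ge\hf$.

{\em Step 1: the model.} Let $\eta$ be an eigenvalue for $(\tilde w,c)$ with $|\eta|/\sin^2\beta$ small, and let $b=N\eta/(2\sin\beta)$. We show that
\begin{equation}\label{eq:model}
A-G(b)-\hf\in\mathbb Z+O(1/\Lambda).
\end{equation}
Use the variable $x=j+\hf$. In this step let $a(x)=\frac N2\tilde w(\frac{2x}N-1)$, $p=\arccos(c+b\sin\beta/a)$, and $S=\int_0^xp$. The eigenvector solves $\calL v=0$. For $x\le N/4$ we have $a(x)=x$, and the equation is
\[
(j+1)v_{j+1}+jv_{j-1}=\big((2j+1)\cos\beta+2b\sin\beta\big)v_j .
\]
This is the Meixner--Pollaczek recurrence.

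Consider first the half-line problem, with $a(x)=x$ for all $x>0$. Its solution with $v_0=1$ has generating function $(1-\zeta e^{i\beta})^{-1/2+ib}(1-\zeta e^{-i\beta})^{-1/2-ib}$. By Darboux's method, as $x\to\infty$ with $b,\beta$ fixed, $v_j$ is a positive constant times
\[
x^{-1/2}\Big[\cos\Big(\beta x-b\log(2x\sin\beta)+\arg\Gamma(\hf+ib)-\frac\pi4\Big)+o(1)\Big].
\]
Direct integration gives $\partial_bS=-\log(2x\sin\beta/|b|)+o(1)$, and so $S=\beta x-b\log(2x\sin\beta)+b\log|b|-b+o(1)$. Up to $o(1)$, the cosine is therefore $\sin(S-\frac\pi2G(b)+\frac\pi4)$.

Condition \eqref{eq:slow} holds with $\rho=x$ on $[N/8,\infty)$ for the half-line problem, and on $[N/8,7N/8]$ for the model. On the real line $Z^*=\overline Z$. So \eqref{eq:wkb} shows that each unit step multiplies $Z$ by $1+O(1/(x^2\sin\beta))$. On either range, $Z$ is thus constant up to a factor $1+O(1/\Lambda)$.

On the half-line $Z$ converges, and the first formula in \eqref{eq:wkb} identifies its limiting argument as $\frac\pi2G(b)-\frac\pi4$. The two problems agree for $x\le N/4$, so for the model
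\[
\arg Z\equiv\tfrac\pi2G(b)-\tfrac\pi4+O(1/\Lambda)\pmod{2\pi}.
\]
The eigenvector is even or odd about $N/2$, and $S(N-x)=\pi A-S(x)$. Hence $Z(N-x)=\pm e^{i\pi A}\overline{Z(x)}$. Comparing arguments gives \eqref{eq:model}.

{\em Step 2: deformation to the model.} Let $w=(1-\tau)w_\alpha+\tau\tilde w$ for $0\le\tau\le1$. On a small fixed disc $\calD_0$ centered at $\sigma=1$, $w$ is analytic and univalent with $|w|\asymp|\sigma-1|$, and $\phi$ is analytic and bounded. Also $\|\phi\|_{C^3[-1,1]}=O(1)$. For small $\mu$, define
\[
b=\frac N{4\pi i}\oint_{\partial\calD_0}\arccos\Big(c+\frac\eta w\Big)d\sigma .
\]
At $\tau=1$ this equals $N\eta/(2\sin\beta)$, as in Step 1.

Start from $\eta=\eta_k(w_\alpha,c)$, and suppose first that $\eta>0$. The zeros of $Q$ in $\calD_0$ are $\sigma_*<1<\sigma^*$, both within $O(\mu)$ of $1$. Let $[\,\cdot\,]_1$ and $[\,\cdot\,]_2$ be the means for $|Q|^{-1/2}d\sigma$ on $[0,\sigma_*]$ and $[\sigma_*,\sigma^*]$. Let $(c,\eta)$ evolve by the differential equations
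\[
[F]_1=[F]_2=0.
\]
The first keeps $A$ constant, by \eqref{eq:Adot}. The second keeps $b$ constant, as one sees by differentiating $b$ and collapsing the contour onto $[\sigma_*,\sigma^*]$.

We have $\int_0^{\sigma_*}Q^{-1/2}\asymp\log(1/\mu)/\sin\beta$ and $[w]_1\asymp1/\log(1/\mu)$, while $[|w|]_2\le\mu$. Since $\phi-\phi(1)=O(|w|)$,
\[
\dot c=\eta\,\frac{[\phi]_1-[\phi]_2}{[w]_1-[w]_2}=O(\eta)=O(\mu\sin^2\beta),\qquad\dot\eta=O(\eta).
\]
For small $\mu_0$, the solution therefore exists up to $\tau=1$, and $\eta$, $\sin\beta$, and $\mu$ change by bounded factors. In particular $b\asymp\Lambda\mu$.

The odd function $\chi=Q^{-1/2}\int_0^\sigma FQ^{-1/2}$ solves $Q\chi'+\hf Q'\chi=F$. It is analytic in $\calD_0$, because the integral vanishes at both $\sigma_*$ and $\sigma^*$. We have $F=O(\eta)$, and $|Q|\asymp\sin^2\beta$ away from $\sigma=\pm1$. The maximum principle in $\calD_0$ gives $\|\chi\|_{C^3}=O(\mu)$. If instead $\eta=0$ initially, keep $c$ and $\eta$ constant, so that $F=\chi=0$.

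Let $\Delta=\eta_k(w,c)-\eta$, and apply Lemma~\ref{lem:virial} to the eigenvalue $\eta+\Delta$. Its function $Q$ differs from ours by $O(|\Delta|)$ in $C^1$, so \eqref{eq:virial} gives $\langle F\rangle=O(h^2+|\Delta|)$. Equation \eqref{eq:HF} reads $\langle F\rangle+\dot\Delta-\Delta\langle\phi\rangle=O(h^2)$. Since $\Delta=0$ initially, Gr\"onwall's inequality gives $\Delta=O(h^2)$.

At $\tau=1$, replacing $\eta$ by $\eta+\Delta$ changes $b$ by $O(1/\Lambda)$. There $\partial_bA=-\frac2\pi\log(\Lambda/|b|)+O(1)$ for either sign of $b$, and so $\partial_b(A-G)=-\frac2\pi\log\frac\Lambda{1+|b|}+O(1)$. By \eqref{eq:model}, the conserved values of $A$ and $b$ satisfy
\begin{equation}\label{eq:modZ}
A-G(b)-k-\hf=n_0+O\Big(\frac1\Lambda\log\Big(2+\frac\Lambda{1+b}\Big)\Big)\quad\text{for some }n_0\in\mathbb Z.
\end{equation}

{\em Step 3: the integer is zero.} Keep $N,\alpha,k$ fixed, and raise $\beta$ from its initial value $\beta_0$ towards $\beta_0+\hf\sin\beta_0$. Then $\eta_k$ increases and $\Lambda$ changes by a bounded factor. While $\mu\le\mu_0$, \eqref{eq:modZ} holds, and $n_0$ is constant by continuity. So $A$ changes by $O(1)$.

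On the other hand, $A=N\beta/\pi+O(\Lambda\mu_0\log(1/\mu_0))$ there, by \eqref{eq:Adot}, and $N\beta/\pi$ increases by $\gtrsim\Lambda$ over the whole path. For small $\mu_0$ and large $\Lambda$, $\mu$ must therefore reach $\mu_0$. At that point $N\sqrt\eta\asymp b\asymp\Lambda$. Lemmas~\ref{lem:tail} and~\ref{lem:profile}(c) make the left side of \eqref{eq:modZ} $O(1/\Lambda)$, so $n_0=0$.

{\em Step 4: identification of $b$.} Return to the original parameters and to $x=N\sigma/2$. By \eqref{eq:factor}, the principal branch of $p=\arccos(c+E_k/a)$ is analytic in $0\le\Re x\le M/2$, except on the real segment where $u_2\le\cos\omega x\le u_1$. It tends to $\beta$ at $\pm i\infty$. Moving the contour to the edges of the strip gives $2\pi ib=\oint p\,dx=-iT(E_k)$. Since $G$ is odd, $A-G(b)=\Psi(T(E_k))$.
\end{proof}

Fix this $\mu_0$. Let $d=d_k$ be large and $E_k\ge0$. If $\mu\le\mu_0$, then $\Lambda\gtrsim d$ by \eqref{eq:crude}, and Lemma~\ref{lem:plunge} applies. If $\mu\ge\mu_0$, then $N\sqrt\eta\asymp\Lambda\sqrt\mu\gtrsim d$, and Lemma~\ref{lem:tail} applies. In the latter case $|T(E_k)|\gtrsim d$ by Lemma~\ref{lem:profile}(b), so the term $G$ is $O(1/d)$. In both cases, and by reflection also for $E_k<0$,
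\begin{equation}\label{eq:Equant}
\Psi(T(E_k))=k+\hf+O\Big(\frac1d\log\Big(2+\frac\Lambda{1+|T(E_k)|}\Big)\Big),\qquad A(E_k)=k+O(1).
\end{equation}
We next pass from $E_k$ to $t_k$.

\begin{lem}\label{lem:vertical}
If $E_k\ge0$ and $d=d_k$ is large, then $t_k=T(E_k)+O(\log(2+\mu)/d)$.
\end{lem}

\begin{proof}
Let $p=\arccos(c+E_k/a)$ and take $f,g$ from Lemma~\ref{lem:comm}. Then $\calL f=0$, and $g$ solves the same equation with $\pi-p$ in place of $p$. On the lines $\Re x=0$ and $\Re x=M/2$, $p$ is real, even in $y=\operatorname{Im}x$, and lies in $(0,\pi)$.

For each line, let $\rho_0$ be its distance to the nearest point where $\cos\omega x\in[u_2,u_1]$. Put $\rho=\rho_0+|y|$ and $\calE(y)=1/(\rho^2\sin p)$.

{\em Step 1: size estimates.} We claim that on both lines
\begin{equation}\label{eq:size}
\rho\sin p\gtrsim d,\qquad\int_0^\infty\calE\,dy\lesssim\frac{\log(2+\mu)}d .
\end{equation}
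On the first line, $\rho_0\asymp N\sqrt\delta$ and $p\ge p(0)\asymp\beta\sqrt\delta$. By \eqref{eq:Equant},
\[
d\lesssim A(E_k)\le\tfrac2\pi\rho_0\,p(0)\lesssim N\delta .
\]
This proves \eqref{eq:size} with $p$ in place of $\sin p$. Since $\sin p\asymp\min(p,\pi-p)$, it remains to treat $\pi-p$.

Let $\nu=N\sqrt{1+c+\eta}$. For $|y|\le M$ we have $1+\cos p=1+c+\eta/w_\alpha(2iy/N)$, with $w_\alpha(2iy/N)\lesssim1+y^2/N^2$. For all $y$ we have $\pi-p\ge\pi-\beta\ge\pi N/M$. Hence
\[
\pi-p\gtrsim\max\Big\{\frac\nu{N+|y|},\frac\Lambda N\Big\}.
\]
Also $\nu\rho_0/N\gtrsim d$. This follows from \eqref{eq:crude} if $\delta\ge\hf$, and from $\nu\ge N$ otherwise. So $\rho(\pi-p)\gtrsim d$, and
\[
\int_0^\infty\frac{dy}{\rho^2(\pi-p)}\lesssim\frac N{\nu\rho_0}+\int_N^\infty\min\Big\{\frac1{d\,y},\frac N{\Lambda y^2}\Big\}dy\lesssim\frac{\log(2+d/\Lambda)}d .
\]
By \eqref{eq:crude}, this proves \eqref{eq:size} on the first line.

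On the second line, \eqref{eq:factor} and \eqref{eq:u2} give $\rho_0\gtrsim M\sqrt\delta$ and $1+\cos p\ge(1+c)\delta$. Also $p\ge\beta$. So $\sin p\gtrsim\alpha\sqrt\delta$ and $\rho_0\sin p\gtrsim N\delta\gtrsim d$, which gives \eqref{eq:size}.

{\em Step 2: transport along a line.} Translate the chosen line to $\Re x=0$, and for the second line replace $a$ by $-a$. The functions $a$ and $1\pm\cos p$ are constants times products and quotients of factors $\sin(\pi(x-x_*)/M)$. Their zeros are real and at distance at least $\rho_0$ from the line. On $|\Re x|\le2$, the logarithm of each factor has second derivative $O(\rho^{-2})$. Moreover, $(\log(1\pm\cos p))'$ vanishes at $\pm i\infty$, so it is $O(1/\rho)$. Thus \eqref{eq:slow} holds in this strip.

Take $S=\int_0^xp$ and $\Theta(y)=\int_0^yp(is)\,ds$. Then $|e^{iS}|\asymp e^{-\Theta(y)}$ and $Z^*(x)=\overline{Z(\bar x)}$. As $y\to+\infty$, we have $a\sim\pm\hf e^{-i\omega x}$ and $f\sim f_*e^{-i(\beta-\omega/2)x}$, where $|f_*|$ is the modulus of the extreme Fourier coefficients of $f$. So $f/Y_-$ converges, and $Z$ has a limit with
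\begin{equation}\label{eq:limit}
|Z(i\infty)|=\sqrt{2\sin\beta}\,|f_*|\,e^{-X},\qquad X=\int_0^\infty(p(iy)-\beta)\,dy.
\end{equation}
As $y\to-\infty$, $Z$ grows at most like $e^{2\beta|y|}$. Since $\beta<\pi$, we may integrate $Z(\xi)/\sin^2\pi(\xi-x)$ around the strip $|\Re(\xi-x)|\le\hf$. This gives
\begin{equation}\label{eq:cauchy}
Z'(x)=\frac\pi2\int_{-\infty}^\infty\frac{\nabla Z(x+is)}{\cosh^2\pi s}\,ds,\qquad x\in\Sigma:=\{|\Re x|\le\hf\}.
\end{equation}

Fix $y_0\ge0$ and define
\[
\Omega(y)=\exp\Big(2\max\{-\Theta(y),0\}+\frac12\Big|\int_{y_0}^{|y|}\sin p(is)\,ds\Big|\Big),\qquad\|Z\|=\sup_\Sigma\frac{|Z|}\Omega<\infty .
\]
We have $\Omega(y_0)=1$. The weight $\Omega$ increases away from $y_0$ in both directions, at a logarithmic rate between $\hf\sin p$ and $2\pi-\sin p$. It also satisfies $\Omega(-y)e^{-2\Theta(y)}=\Omega(y)$. Choosing $x'\in\Sigma$ in \eqref{eq:wkb} therefore gives $|\nabla Z|\lesssim\|Z\|\calE\Omega$ on $\Sigma$. By \eqref{eq:cauchy},
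\begin{equation}\label{eq:Z'}
|Z'(x)|\lesssim\|Z\|\int e^{-2\pi|s-y|}\calE(s)\Omega(s)\,ds .
\end{equation}
Integrate this from $iy_0$ to $x\in\Sigma$, first horizontally and then vertically. Since $\calE\lesssim d^{-2}\sin p$ by \eqref{eq:size},
\[
|Z(x)-Z(iy_0)|\lesssim\frac{\|Z\|}{d^2}\int e^{-2\pi\operatorname{dist}(s,[y_0,y])}\,\Omega(s)\sin p(is)\,ds\lesssim\frac{\|Z\|}{d^2}\,\Omega(y).
\]
The last step holds because $e^{-2\pi\operatorname{dist}(s,[y_0,y])}\Omega(s)$ decays away from $s=y$ at a logarithmic rate of at least $\hf\sin p$.

For large $d$ it follows that $\|Z\|\le2|Z(iy_0)|$. Taking $y_0=0$ shows that $Z(\hf)=Z(0)(1+O(d^{-2}))$. For general $y_0$, splitting the integral in \eqref{eq:Z'} at $s=0$ gives
\[
\Big|\frac{Z'(iy_0)}{Z(iy_0)}\Big|\lesssim\int_0^\infty e^{-|s-y_0|}\calE(s)\,ds+\frac{e^{-y_0}}{d^2}.
\]
Integrating over $y_0\ge0$ and using \eqref{eq:size} and \eqref{eq:limit}, we obtain
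\begin{equation}\label{eq:Z0}
\log|Z(r)|=\log\big(\sqrt{2\sin\beta}\,|f_*|\big)-X+O(\log(2+\mu)/d),\qquad r\in\{0,\hf\}.
\end{equation}

{\em Step 3: comparison of $f$ and $g$.} Step 2 applies equally to $g$, with $\pi-p$, $e^{i\pi x}Y_-$, and $-X$ in place of $p$, $Y_+$, and $X$. Choose $r\in\{0,\hf\}$ so that $r\pm\hf$ are nodes. By \eqref{eq:fg}, $|\{g,e^{i\pi x}Y_-\}(r)|$ equals $|Z(r)|$ on the first line and $e^{-t_k}|Z(r)|$ on the second. Let $X_1,X_2$ be the values of $X$ on the two lines. Up to the error in \eqref{eq:Z0},
\[
\log|f_*/g_*|=2X_1,\qquad\log|f_*/g_*|-t_k=2X_2 .
\]
Subtracting proves the lemma, since $2(X_1-X_2)=T(E_k)$.
\end{proof}

We can now prove part (i). Let $d=d_k$ be large and, by reflection, let $E_k\ge0$.

If $\mu\le10$, then $\Lambda\gtrsim d$ and $t_k-T(E_k)=O(1/d)$. By Lemma~\ref{lem:profile}(c), we may replace $T(E_k)$ by $t_k$ in \eqref{eq:Equant}.

If $\mu>10$, let $t$ move from $T(E_k)$ to $t_k$. The quantity $\Lambda\sqrt{1+\mu}$ is initially $\gtrsim d$. By Lemmas~\ref{lem:profile}(b) and~\ref{lem:vertical}, it changes by only $O(1/d)$ while $t$ stays in the range of $T$. Outside that range, $\Phi$ is constant. So $|t|\gtrsim d$ and $\Phi'\lesssim1/\log(2+\mu)$ along the way, and $\Psi$ changes by $O(1/d)$.

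In both cases,
\begin{equation}\label{eq:almost}
\Psi(t_k)=k+\hf+O\Big(\frac1d\log\Big(2+\frac\Lambda{1+|t_k|}\Big)\Big).
\end{equation}
For a fixed small $\kappa_0\le\kappa/2$, the logarithm is bounded unless $\Lambda$ is large and $|t_k|\le\kappa_0\Lambda$. In that case Lemma~\ref{lem:profile}(a) gives $|\Phi(t_k)-2NW|\le\Lambda/10$, whereas $\min(2NW,N-2NW)\ge\Lambda/\pi$. Then \eqref{eq:almost} forces $d\gtrsim\Lambda$. This proves \eqref{eq:main} for large $d_k$. For the remaining indices, the left side of \eqref{eq:main} is $O(1)$, because $\Phi(t_k)$ is nondecreasing in $k$, $0\le\Phi\le N$, and $G$ is bounded. Part (i) follows.

For part (ii), let $t=\log\frac{1-\eps}\eps$, so that $t_{n-1}<t\le t_n$ whenever these indices exist. Part (i) and the monotonicity of $\Phi$ give $\Phi(t)=n+O(1)$, which suffices when $D$ is bounded. For large $D$, it is enough to show that $\Psi$ increases on $[t_{n-1},t_n]$ and to apply (i) at both ends. For large $\Lambda$ this is Lemma~\ref{lem:profile}(c). For bounded $\Lambda$, Lemma~\ref{lem:profile}(a) gives $\min(\Phi(s),N-\Phi(s))\lesssim1+|s|$. So $|s|$ is large on $[t_{n-1},t_n]$, and $G'>0$ there.

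In part (iii) we have $d_k\gtrsim\Lambda$, as above. The first estimate follows from (i) and the two-sided bound on $\Psi'$ in Lemma~\ref{lem:profile}(c). Integrating \eqref{eq:Psi'} from $0$ to $t_k$ gives \eqref{eq:EP}. \qed

\subsection{Proof of Theorem~\ref{thm:gap}}
Let $\Xi=\pi^{-2}\log(8e^\gamma\Lambda)$. We have $\psi(\hf)=-\log(4e^\gamma)$ and
\[
\Re\psi(\hf+ib)-\psi(\hf)=\sum_{n\ge0}\frac{b^2}{(n+\hf)((n+\hf)^2+b^2)}\asymp\log(1+b^2).
\]
For large $\Lambda$, Lemma~\ref{lem:profile} therefore gives, with an absolute $\kappa_1>0$,
\[
0<\Psi'(t)\le\Xi-\kappa_1\min(t^2,1)+O(1/\Lambda)\quad\text{almost everywhere}.
\]
Indeed, on $1\le|t|\le\kappa\Lambda$ the error in \eqref{eq:Psi'} is uniformly $o(\log(1+t^2))$, and beyond that range $\Psi'=O(1)$. So on any interval of length $1/\Xi$, $\Psi$ increases by at most $1-\kappa_1/(12\Xi^3)+O(1/\Lambda)$.

If $d_k,d_{k+1}\ge\sqrt\Lambda$, Theorem~\ref{thm:loc} gives $\Psi(t_{k+1})-\Psi(t_k)\ge1-O(\Lambda^{-1/2}\log\Lambda)$. For large $\Lambda$ this exceeds the preceding bound, so $t_{k+1}-t_k>1/\Xi$.

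By reflection, it remains to treat $k\le\sqrt\Lambda$. The definition of $A$ shows that $A\gtrsim N\beta\ge\Lambda$ whenever $\eta\le(1-c)/2$. Applying \eqref{eq:Equant} at the index $\lceil\sqrt\Lambda\rceil+1$, we conclude that $\eta_{k+1}>(1-c)/2$.

Let $f$ lie in the span of $f_0,\dots,f_{k+1}$. These functions are orthogonal on $I$ and on $J$. Together with \eqref{eq:form}, this gives
\[
\|f\|_I^2\ge e^{-t_{k+1}}\|f\|_J^2,\qquad\sum_{x\in I}\big(1-w_\alpha(2x/N)\big)f(x)^2\le\hf\|f\|_I^2 .
\]
Let $\theta(x)=\tan(\pi x/M)/\tan(\alpha/2)$. Then $\theta^2\le1-w_\alpha(2x/N)$ on $I$, and $|\theta|\ge1$ on $J$. If $f(0)=0$, then $\tilde f=f/\theta$ lies in $\calP_L$, and
\[
\|\tilde f\|_J\le\|f\|_J,\qquad\|f\|_I^2\le\|\tilde f\|_I\|\theta f\|_I\le\|\tilde f\|_I\|f\|_I/\sqrt2 .
\]
So $\|\tilde f\|_I^2\ge2e^{-t_{k+1}}\|\tilde f\|_J^2$ on a subspace of $\calP_L$ of dimension at least $k+1$. The minimax principle gives $t_{k+1}-t_k\ge\log2>1/\Xi$. This proves \eqref{eq:gap}, and the counting bounds follow at once.

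For sharpness, choose $k$ with $t_k<0\le t_{k+1}$. By Theorem~\ref{thm:loc}, $k=2NW+O(1)$ and $\Psi(t_{k+1})-\Psi(t_k)=1+O(\Lambda^{-1}\log\Lambda)$. For $|t|\le1$ we have $\Psi'(t)=\Xi+O(t^2+1/\Lambda)$. Hence $t_k$ and $t_{k+1}$ are $O(1/\Xi)$, and $1/(t_{k+1}-t_k)=\Xi+O(\Xi^{-2})$. \qed

\subsection{Proof of Proposition~\ref{prop:explicit}}
We may assume $N\ge2$. The Zolotarev number $\mathcal Z_j$ of two disjoint compact sets is the infimum, over rational functions $r$ of degree at most $j$, of the maximum of $|r|$ on the first set divided by its minimum on the second. For real intervals $[x_1,x_2]$ and $[x_3,x_4]$ with $x_2<x_3$, Beckermann and Townsend~\cite{BT} showed that
\[
\mathcal Z_j\le4\exp\Big(-\frac{\pi^2j}{\log(16\varkappa)}\Big),\qquad\varkappa=\frac{|x_3-x_1||x_4-x_2|}{|x_3-x_2||x_4-x_1|}.
\]
By M\"obius invariance, this applies to the two arcs spanned by $e^{i\omega I}$ and $e^{i\omega J}$. For them, $\varkappa=\sin^2\alpha/\sin^2(\pi/M)\le N^2$.

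Take $f$ in the complex span of $f_0,\dots,f_{k+j}$. Requiring $f/r(e^{i\omega x})$ to lie in the complex span of $\calP_L$ imposes at most $j$ linear conditions. The minimax principle gives $e^{-t_k}\ge\mathcal Z_j^{-2}e^{-t_{k+j}}$, and so
\[
t_{k+j}-t_k\ge\frac{\pi^2j}{\log(4N)}-\log16 .
\]
Apply this to the first and last eigenvalues in $(\eps,1-\eps)$, for which the left side is less than $2\log\frac{1-\eps}\eps$. \qed

\subsection{Proof of Corollary~\ref{cor}}
Summing a geometric series shows that the Gram matrix of the submatrix equals $[\mB_{M,W}]_N$ up to conjugation by a diagonal unitary matrix. This proves (i).

For (ii), fix $N$ and let $M\to\infty$ with $L/M\to2W$. Then \eqref{eq:norm} eventually holds, and $\frac M\pi\sin\alpha\sin\beta\to N\sin(2\pi W)$. The periodic matrices converge entrywise to the DPSS matrix, whose eigenvalues lie in $(0,1)$. So \eqref{eq:gap} passes to the limit as a weak inequality, which still implies \eqref{eq:width}. \qed

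\begin{thebibliography}{99}
\bibitem{SP} D. Slepian and H. O. Pollak, ``Prolate spheroidal wave functions, Fourier analysis and uncertainty---I,'' {\em Bell Syst. Tech. J.}, vol. 40, 1961.
\bibitem{LP} H. J. Landau and H. O. Pollak, ``Prolate spheroidal wave functions, Fourier analysis and uncertainty---III,'' {\em Bell Syst. Tech. J.}, vol. 41, 1962.
\bibitem{SlepianV} D. Slepian, ``Prolate spheroidal wave functions, Fourier analysis, and uncertainty---V: The discrete case,'' {\em Bell Syst. Tech. J.}, vol. 57, 1978.
\bibitem{JR} A. K. Jain and S. Ranganath, ``Extrapolation algorithms for discrete signals with application in spectral estimation,'' {\em IEEE Trans. Acoust., Speech, Signal Process.}, vol. 29, 1981.
\bibitem{Grunbaum} F. A. Gr\"unbaum, ``Eigenvectors of a Toeplitz matrix: Discrete version of the prolate spheroidal wave functions,'' {\em SIAM J. Alg. Disc. Meth.}, vol. 2, 1981.
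\bibitem{MH} R. Matthysen and D. Huybrechs, ``Fast algorithms for the computation of Fourier extensions of arbitrary length,'' {\em SIAM J. Sci. Comput.}, vol. 38, 2016.
\bibitem{EMT} A. Edelman, P. McCorquodale, and S. Toledo, ``The future fast Fourier transform?'' {\em SIAM J. Sci. Comput.}, vol. 20, 1998.
\bibitem{EP} V. Eisler and I. Peschel, ``Properties of the entanglement Hamiltonian for finite free-fermion chains,'' arXiv:1805.00078, 2018.
\bibitem{Slepian65} D. Slepian, ``Some asymptotic expansions for prolate spheroidal wave functions,'' {\em J. Math. and Phys.}, vol. 44, 1965.
\bibitem{IA} D. A. Ivanov and A. G. Abanov, ``Fisher--Hartwig expansion for Toeplitz determinants and the spectrum of a single-particle reduced density matrix for one-dimensional free fermions,'' arXiv:1306.5017, 2013.
\bibitem{LW} H. J. Landau and H. Widom, ``Eigenvalue distribution of time and frequency limiting,'' {\em J. Math. Anal. Appl.}, vol. 77, 1980.
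\bibitem{KRD} S. Karnik, J. Romberg, and M. A. Davenport, ``Improved bounds for the eigenvalues of prolate spheroidal wave functions and discrete prolate spheroidal sequences,'' {\em Appl. Comput. Harmon. Anal.}, vol. 55, 2021.
\bibitem{BK} A. Bonami and A. Karoui, ``Spectral decay of time and frequency limiting operator,'' {\em Appl. Comput. Harmon. Anal.}, vol. 42, 2017.
\bibitem{Kulikov} A. Kulikov, ``Sharp estimates for eigenvalues of localization operators before the plunge region,'' arXiv:2603.07407, 2026.
\bibitem{KDL} A. Kulikov and M. Dam Larsen, ``Sharp estimates for eigenvalues of localization operators with applications to area laws,'' arXiv:2603.23832, 2026.
\bibitem{Azimifard} A. Azimifard, ``Uniform sine-kernel determinant asymptotics, tail-side quantiles, and prolate eigenvalue bounds,'' arXiv:2608.15808, 2026.
\bibitem{GHM} L. Gomez, H. Huber, and A. Mayeli, ``Displacement structure and eigenvalue bounds for multiband prolate matrices,'' arXiv:2610.32082, 2026.
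\bibitem{XC} W. Y. Xu and C. Chamzas, ``On the periodic discrete prolate spheroidal sequences,'' {\em SIAM J. Appl. Math.}, vol. 44, 1984.
\bibitem{Zhu} Z. Zhu, S. Karnik, M. A. Davenport, J. Romberg, and M. B. Wakin, ``The eigenvalue distribution of discrete periodic time-frequency limiting operators,'' arXiv:1707.05344, 2017.
\bibitem{Barnett} A. H. Barnett, ``How exponentially ill-conditioned are contiguous submatrices of the Fourier matrix?'' {\em SIAM Rev.}, vol. 64, 2022.
\bibitem{SU} R. Shah and J. Urschel, ``On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices,'' arXiv:2604.15135, 2026.
\bibitem{BT} B. Beckermann and A. Townsend, ``On the singular values of matrices with displacement structure,'' {\em SIAM J. Matrix Anal. Appl.}, vol. 38, 2017.
\bibitem{Hirschfelder} J. O. Hirschfelder, ``Classical and quantum mechanical hypervirial theorems,'' {\em J. Chem. Phys.}, vol. 33, 1960.
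\bibitem{Braun} P. A. Braun, ``Discrete semiclassical methods in the theory of Rydberg atoms in external fields,'' {\em Rev. Mod. Phys.}, vol. 65, 1993.
\bibitem{CP} Y. Colin de Verdi\`ere and B. Parisse, ``Singular Bohr--Sommerfeld rules,'' {\em Comm. Math. Phys.}, vol. 205, 1999.
\bibitem{LeFloch} Y. Le Floch, ``Singular Bohr--Sommerfeld conditions for 1D Toeplitz operators: hyperbolic case,'' arXiv:1309.5322, 2013.
\end{thebibliography}

\end{document}
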